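# Kernel Support Vector Machine Classifiers with the $\ell_0$-Norm Hinge Loss Attain the Minimax Exponent under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel SVM with the $\ell_0$-norm hinge loss ($\ell_0$-KSVM) is meant to resist label noise, but its theory has mainly concerned optimality conditions and algorithms. This paper determines what the loss gains statistically. Let the inputs have a density bounded above and below on $[0,1]^d$, and let the Bayes boundary have Hölder smoothness $\alpha>1$. Labels are flipped with a probability that depends arbitrarily on the input and is bounded away from $1/2$. We first prove a counting theorem for the small sublevel sets of a Sobolev function. Secondly, we deduce that $\ell_0$-KSVM with a fixed Matérn kernel of order $s\in(\alpha+\frac12,\alpha+1)$, $s>d/2$, has excess risk $O((\log m/m)^{\alpha/(\alpha+d-1)})$ from $m$ samples. This is the minimax rate up to the logarithm, and it survives adversarial replacement of a comparable fraction of the sample. Lastly, for integer $s$, we show that the hinge and squared hinge losses with the same kernel cannot beat $m^{-1/d-o(1)}$ for any penalty parameter.

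## 1 Introduction

The Support Vector Machine (SVM) learns a classifier from data $\mathcal D=\{(x_i,y_i):i\in\mathbb N_m\}\subseteq\mathbb R^d\times\{-1,1\}$, where $\mathbb N_m=\{1,\dots,m\}$. Let $K$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal F$, and write $f=w+b$ with $w\in\mathcal F$ and $b\in\mathbb R$. The standard models [1] are
$$\min_f\ \tfrac12\|w\|_{\mathcal F}^2+C\sum_{i=1}^m(1-y_if(x_i))_+^k,\qquad k=1,2, \tag{1.1}$$
called $\ell_1$-KSVM and $\ell_2$-KSVM.

Convex losses can fail under label noise when the function class is linear [2], [3]. A natural remedy is to count margin violations and ignore their size. With $\ell_{0/1}(t)=\|t_+\|_0$, which equals $1$ for $t>0$ and $0$ otherwise, this gives $\ell_0$-KSVM:
$$\min_f\ \mathcal R(f):=\tfrac12\|w\|_{\mathcal F}^2+C\sum_{i=1}^m\ell_{0/1}(1-y_if(x_i)). \tag{1.2}$$

Brooks [4] proved its consistency. Optimality conditions and ADMM algorithms were developed by Wang et al. [5] for the linear kernel, and by Liu et al. [6] and Lin, Yao and Liu [7] for general kernels. Zhang, Xiu and Qi [8] studied its local duality. In [7] the model is motivated by robustness to label noise, and the evidence is experimental. Since (1.1) is also consistent with a universal kernel, an advantage of (1.2) has to be sought in the learning rate. For other bounded nonconvex losses, Shen et al. [9] obtained rates under entropy conditions, and Z. Wang [10] obtained rates for Matérn kernels under smoothness of the target function.

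We study the case in which the decision boundary is smooth and the noise need not be. For boundaries of smoothness $\alpha$, the minimax rate is $m^{-\alpha/(\alpha+d-1)}$ [11], [12]. Up to logarithms, it is attained by empirical risk minimization over classes of boundaries [11], [13] and by deep networks [14]. The SVM rates of Steinwart and Scovel [15] do not improve with $\alpha$, and in regression, linear kernel estimators are suboptimal for functions that jump across smooth surfaces [16]. For noiseless data and simple interfaces, Paccolat, Spigler and Wyart [17] used scaling arguments to predict a hard-margin SVM exponent that agrees with ours at $\alpha=s-\frac12$.

We prove that (1.2), with an ordinary isotropic kernel of fixed bandwidth, attains the minimax exponent under arbitrary bounded label noise. With the exponential kernel $e^{-\|x-x'\|}$ in odd dimension $d\ge3$ and $\alpha=d/2$, for example, the worst-case excess risk is
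$$m^{-\frac{d}{3d-2}+o(1)}\ \text{ for (1.2)},\qquad\text{at least }\ m^{-\frac1d-o(1)}\ \text{ for (1.1)}.$$
The first exponent exceeds $1/3$ in every dimension.

The difficulty is that $\mathcal F$ consists of functions of $d$ variables, whereas the rate is that of a problem in $d-1$ variables. The margin charges for regions where $f$ changes sign unnecessarily. However, $f$ can capture mislabelled points in islands and tubes too thin to contain any correct point. Our main step bounds the number of such thin features.

The paper is arranged as follows. Section 2 sets up the model. Section 3 proves the counting result, Theorem 3.3. Section 4 proves the learning rate, Theorem 4.4, which is our main result. Section 5 compares it with (1.1), and Section 6 concludes.

## 2 The statistical model

Throughout, $d\ge2$, $\Omega=[0,1]^d$, and $|A|$ denotes Lebesgue measure.

**Definition 2.1.** The kernel $K$ has *order* $s>d/2$ if $\mathcal F$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm.

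The Matérn kernels, with Fourier transforms proportional to $(1+c\|\xi\|^2)^{-s}$, have order $s$. The exponential kernel is the case $s=(d+1)/2$ [18].

**Definition 2.2.** Fix $\alpha>1$, $R\ge1$ and $0\le\nu<1/2$. A distribution $P$ of $(X,Y)$ belongs to $\mathcal P_\alpha$ if:

1. $X$ takes values in $\Omega$ and has a density between $1/R$ and $R$ there;
2. there is $g$ with $\|g\|_{C^\alpha(\mathbb R^d)}\le R$ and $|\{x\in[-1,2]^d:|g(x)|\le t\}|\le Rt$ for all $t>0$;
3. $P(Y\ne\sigma(X)\mid X)\le\nu$, where $\sigma=\operatorname{sign}g$ and $\operatorname{sign}0=1$.

The data are independent draws from $P$. The excess risk $\mathcal E(f)=P(Yf(X)\le0)-P(Y\ne\sigma(X))$ satisfies
$$(1-2\nu)P_X(\sigma f<0)\le\mathcal E(f)\le P_X(\sigma f\le0). \tag{2.1}$$

**Remark 2.3.** For large $R$ the class contains the boundary fragments of [11], given by $g(x)=x_d-\varphi(x')$ with $x=(x',x_d)$ and $\varphi\in C^\alpha$. Such functions are understood to be cut off smoothly outside $[-1,2]^d$. No estimator then has worst-case expected excess risk of smaller order than $m^{-\alpha/(\alpha+d-1)}$.

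To recall why, let $h=m^{-1/(\alpha+d-1)}$. Place about $h^{1-d}$ disjoint bumps of width $h$ and height $h^\alpha$ on a flat boundary, and switch each on independently with probability $1/2$. Each bump has volume of order $1/m$. With probability bounded below it contains no sample, and its state cannot be inferred.

## 3 Geometry of the decision function

In this section we count the cubes in which $f$ takes the wrong sign only on a very small set.

We need some notation. We write $\|w\|$ for $\|w\|_{\mathcal F}$. The symbol $\lesssim$ hides constants that depend only on $d,K,\alpha,R,\nu$ and other fixed parameters. Cubes are closed and axis-parallel, and $Q(r)$ is the cube concentric with $Q$ of half-side $r$. For $h=1/L$ with $L\in\mathbb N$, let $\mathcal Q_h$ be the $L^d$ cubes of side $h$ that tile $\Omega$. The $j$th largest singular value of a matrix is denoted by $\mathsf s_j$.

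### 3.1 Polynomial approximation and covering

**Lemma 3.1.** *Let $K$ have order $s$. For each $f=w+b$ there is an absolutely continuous measure $\mu$ with $\mu(\mathbb R^d)\lesssim\|w\|^2$ and the following property. For every cube $U$ of side $r$, some polynomial $P_U$ of degree less than $s$ satisfies*
$$\sup_U|f-P_U|\lesssim r^{s-d/2}\mu(U)^{1/2}. \tag{3.1}$$

*Proof.* For integer $s$, give $\mu$ the density $|\nabla^sw|^2$. Otherwise let $j=\lfloor s\rfloor$ and use the density
$$\int_{\mathbb R^d}\frac{|\nabla^jw(x)-\nabla^jw(z)|^2}{|x-z|^{d+2(s-j)}}\,dz.$$
Then $\mu(U)^{1/2}$ dominates the $H^s(U)$ seminorm of $f$. On the unit cube, the $H^s$ distance to the polynomials of degree less than $s$ is at most a constant times this seminorm [19]. Sobolev embedding and scaling give (3.1). $\square$

The next lemma is a covering estimate of Vitushkin–Yomdin type [20]. Its proof is given in Appendix A.

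**Lemma 3.2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be a polynomial map, $U$ a cube of side $H$, $A>0$, $0<r\le H$ and $0\le j\le d$. The set*
$$\{x\in U:\ |F(x)|\le A,\ \ \mathsf s_j(\nabla F(x))\ge A/r\}$$
*is covered by at most $c(H/r)^{d-j}$ cubes of side $r$, where $c$ depends only on $d$ and the degree. For $j=0$ the second condition is omitted.*

### 3.2 The number of thin cubes

**Theorem 3.3.** *Let $K$ have order $s$, and let $\gamma>\max\{s-2,0\}$. There is an integer $\Lambda$ with the following property. Given $h$ and $f=w+b$, call $Q\in\mathcal Q_h$ thin if*
$$\min_Qf\le0\qquad\text{and}\qquad|\{x\in Q(\Lambda h):f(x)<\tfrac12\}|\le h^{d+\gamma}.$$
*Then the number of thin cubes is $\lesssim h^{1-d}+h^{2s-d}\|w\|^2$.*

*Proof.* Fix $\beta$ with $\max\{s-2,0\}<\beta<\gamma$ and an integer $n>d(4+\beta)/(\gamma-\beta)$. Put
$$\Lambda=\lceil sn\rceil+3,\qquad\omega=L^{1/n},\qquad E=h^{2s-d}\|w\|^2.$$
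There are only $L^d$ cubes, so we may assume that $L$ is large and $E\le L^d$. If a thin cube exists, then $f$ vanishes somewhere, and hence $|f|\le2\|w\|_\infty\lesssim L^s$.

Rescale so that the grid cubes have side $1$, and multiply $\mu$ by $h^{2s-d}$. Then (3.1) still holds, and $\mu(\mathbb R^d)\lesssim E$.

*Step 1: Removing cubes of large energy.* Call $Q$ *regular* if $\mu(Q(r))\le\varepsilon_0r^d$ for all $r\ge1$. The constant $\varepsilon_0\le1$ is chosen so small that, by (3.1), regularity implies $|f-P_{Q(\Lambda)}|\le1/8$ on $Q(\Lambda)$. By the Vitali covering lemma, only $O(E)$ cubes are irregular. It remains to show that $O(L^{d-1})$ cubes are both regular and thin.

Let $Q$ be regular and $1\le r\le r'\le2r$. By (3.1), $|P_{Q(r)}-P_{Q(r')}|\lesssim r^s\le r^{\beta+2}$ on $Q(r)$. Apply Markov's inequality for polynomials and sum over dyadic scales, using $\beta>0$. For $H\ge\Lambda$ and $j=1,2$ this gives
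$$|\nabla^j(P_{Q(\Lambda)}-P_{Q(H)})|\lesssim H^{\beta+2-j}\quad\text{on }Q(\Lambda). \tag{3.2}$$

*Step 2: Each thin cube yields a point of large curvature.* Let $Q$ be regular and thin, and set $p=P_{Q(\Lambda)}-3/8$. Then
$$\min_Qp\le-\tfrac14,\qquad|\{p<0\}\cap Q(\Lambda)|\le L^{-\gamma}.$$
The depths $\kappa_i=\max_{Q(i)}(-p)$ satisfy $1/4\le\kappa_1\le\dots\le\kappa_\Lambda\lesssim\omega^{sn}$. By the choice of $\Lambda$, some $i<\Lambda$ has $\kappa_{i+1}\le\omega\kappa_i$. Write $\kappa=\kappa_i$, and take $x_0\in Q(i)$ with $p(x_0)=-\kappa$. On the closed unit ball $B\subseteq Q(\Lambda)$ about $x_0$, we have $p\ge-\omega\kappa$.

We now slide paraboloids, as in the Alexandrov–Bakelman–Pucci method (see [21]). For $|v|\le\kappa/2$, minimize
$$p(x)+2\omega\kappa|x-x_0|^2-v\cdot(x-x_0)$$
over $B$. The value is $-\kappa$ at $x_0$ and positive on $\partial B$, so a minimizer $x$ is interior. It satisfies $p(x)\le-\kappa/2$ and
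$$\nabla p(x)+4\omega\kappa(x-x_0)=v.$$
Thus the map on the left sends $\{x\in B:p<0,\ |\nabla p|\le5\omega\kappa\}$, a set of measure at most $L^{-\gamma}$, onto a set containing a ball of radius $\kappa/2$. By the area formula, some point $x_Q$ of the former set satisfies
$$|\det(\nabla^2p(x_Q)+4\omega\kappa I)|\gtrsim\kappa^dL^\gamma.$$

Let $a$ be the integer power of $\omega$ in $[\omega\kappa,\omega^2\kappa)$. Then $a\ge1$, and $a$ takes a bounded number of values. With $\lambda_i=\mathsf s_i(\nabla^2p(x_Q))$, we obtain
$$|\nabla p(x_Q)|\le5a,\qquad\prod_{i=1}^d\max\{1,\lambda_i/a\}\gtrsim\omega^{\gamma n-2d}. \tag{3.3}$$

For $t=1,\dots,n$, let $j_t=\#\{i:\lambda_i\ge a\omega^{2+\beta t}\}$. We claim that
$$j_1+\dots+j_n\ge n. \tag{3.4}$$
The sum equals $\sum_i\tau_i$, where $\tau_i=\#\{t\le n:\lambda_i\ge a\omega^{2+\beta t}\}$. If it were less than $n$, then $\lambda_i/a<\omega^{2+\beta(\tau_i+1)}$ for every $i$. The product in (3.3) would be at most $\omega^{d(2+\beta)+\beta n}$. For large $L$ this contradicts the choice of $n$.

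*Step 3: Covering these points.* The type $(a,j_1,\dots,j_n)$ takes a bounded number of values. Fix one type, and let $Z$ be the set of its points $x_Q$.

Let $U$ be a cube of side $H=\omega^t$ that contains some $x_{Q_0}\in Z$. Put $P^*=P_{Q_0(4H)}$. For every $x_Q\in Z\cap U$ we have $Q(H)\subseteq Q_0(4H)$, so $|P_{Q(H)}-P^*|\lesssim H^{\beta+2}$ on $Q(H)$. By Markov's inequality, (3.2) and (3.3), for large $L$,
$$|\nabla P^*(x_Q)|\le\tfrac12a\omega H^{\beta+1},\qquad\mathsf s_{j_t}(\nabla^2P^*(x_Q))\ge\tfrac12a\omega^2H^\beta,$$
where the second inequality is omitted if $j_t=0$. Lemma 3.2 with $F=\nabla P^*$ shows that $Z\cap U$ is covered by $O(\omega^{d-j_t})$ cubes of side $\omega^{t-1}$.

Start with $3^d$ cubes of side $L$ covering $Z$, and apply this for $t=n,\dots,1$. By (3.4), $Z$ is covered by
$$O\Big(\prod_{t=1}^n\omega^{d-j_t}\Big)=O(L^{d-1})$$
unit cubes. Each unit cube contains $x_Q$ for only boundedly many $Q$, because $x_Q\in Q(\Lambda)$. $\square$

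## 4 Minimax optimality of $\ell_0$-KSVM

In this section we bound the objective from below for all $f$, and from above at one comparison function. Put
$$\xi_i=y_i\sigma(x_i),\qquad e_i(f)=\ell_{0/1}(1-y_if(x_i))-\mathbf 1\{\xi_i=-1\}.$$
Then $e_i(f)=\mathbf 1\{\sigma f(x_i)<1\}$ if $\xi_i=1$, and $e_i(f)=-\mathbf 1\{\sigma f(x_i)\le-1\}$ if $\xi_i=-1$. Hence, whenever
$$\Omega\cap\{\sigma f\le0\}\subseteq T\subseteq\{\sigma f<1\}, \tag{4.1}$$
we have
$$\xi_i\mathbf 1_T(x_i)\le e_i(f)\le\mathbf 1\{\sigma f(x_i)<1\}. \tag{4.2}$$

### 4.1 Estimation error

Let $\mathcal T_M$ consist of the unions of at most $M$ sets of the form $U\cap\{\sigma p<3/4\}$, where $U\subseteq\Omega$ is a cube and $p$ is a polynomial of degree less than $s$.

**Lemma 4.1.** *Let $\gamma>\max\{s-2,0\}$. For every $h=1/L$ and every $f$, some $T\in\mathcal T_M$ satisfies (4.1) with*
$$M\lesssim h^{1-d}+h^{2s-d}\|w\|^2+h^{-d-\gamma}|T|.$$

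*Proof.* Call $Q\in\mathcal Q_h$ *active* if it meets $\{\sigma f\le0\}$. *Mark* every grid cube that meets $Q(\Lambda h)$ for some active $Q$.

Following Birman and Solomyak [22], split each marked cube dyadically until the bound in (3.1) is at most $1/4$. A cube $U$ split at depth $i$ has $\mu(U)\gtrsim(2^{-i}h)^{d-2s}$. Since $2s>d$, the total number of splits is $O(h^{2s-d}\|w\|^2)$.

Let $T$ be the union of $U\cap\{\sigma P_U<3/4\}$ over the final cubes $U$. Then $T\subseteq\{\sigma f<1\}$, and $T$ contains every point of a marked cube at which $\sigma f<1/2$. In particular, (4.1) holds.

It remains to count the active cubes. Since $g$ is Lipschitz, Definition 2.2 shows that only $O(h^{1-d})$ cubes have $Q(\Lambda h)$ meeting $\{g=0\}$ or leaving $\Omega$. For any other active cube, $\sigma$ is constant on $Q(\Lambda h)$. Either $Q$ is thin for $f$ or for $-f$, or else $|T\cap Q(\Lambda h)|>h^{d+\gamma}$. Theorem 3.3 counts the first kind. By bounded overlap, there are $O(h^{-d-\gamma}|T|)$ cubes of the second kind. $\square$

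We use the relative Vapnik–Chervonenkis inequalities [23, Theorem 5.1]. Suppose a class of events has shatter coefficient $S$ on $2m$ points. Except with probability $8Se^{-mt^2/4}$, the empirical measure $P_m$ satisfies, for all events $A$ in the class,
$$P(A)-t\sqrt{P(A)}\le P_m(A)\le P(A)+t\sqrt{P(A)}+t^2. \tag{4.3}$$

**Lemma 4.2.** *There is a constant $c$ such that, with probability at least $1-2m^{-3}$, all $M\ge1$ and $T\in\mathcal T_M$ satisfy*
$$\sum_{i=1}^m\xi_i\mathbf 1_T(x_i)\ge\tfrac12(1-2\nu)\,mP_X(T)-cM\log m.$$

*Proof.* The functions $\sigma p-3/4$ lie in a finite-dimensional space, so $\mathcal T_1$ has VC dimension at most some $v=v(d,s)$. Thus $\mathcal T_M$ has shatter coefficient at most $(2m+1)^{vM}$.

Apply (4.3) to the events $\{X\in T,\ Y\sigma(X)=\pm1\}$ with $t^2=c'M\log m/m$. For large $c'$, the failure probability is at most $m^{-3M}$. Otherwise,
$$\frac1m\sum_i\xi_i\mathbf 1_T(x_i)\ge(1-2\nu)P_X(T)-2t\sqrt{P_X(T)}-t^2.$$
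Young's inequality and a union bound over $M$ finish the proof. $\square$

### 4.2 Approximation error

The comparison function keeps the fine scales of $g$ only near the boundary. This saves half a derivative.

**Lemma 4.3.** *If $s>\alpha+\frac12$ and $h\le\frac12$, there is $f^\circ\in\mathcal F$ with*
$$\|f^\circ\|\lesssim h^{1/2-s},\qquad|\Omega\cap\{\sigma f^\circ<1\}|\lesssim h^\alpha.$$
*If $s=\alpha+\frac12$, the same holds with an extra factor $\log(1/h)$ in the norm.*

*Proof.* Let $g_j$ be the convolution of $g$ with a smooth compactly supported mollifier at scale $2^{-j}$, whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Put $u_j=g_j-g_{j-1}$. By Taylor's formula, $|g-g_j|$ and $|u_j|$ are at most $c_12^{-j\alpha}$, and for $n\ge1$,
$$|\nabla^ng_j|\lesssim2^{j(n-1)},\qquad|\nabla^nu_j|\lesssim2^{j(n-\alpha)}.$$
Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-8c_1,8c_1]$. With $J=\lceil\log_2(1/h)\rceil$, set
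$$F=g_0+\sum_{j=1}^J\chi(2^jg_j)\,u_j.$$

If $\chi(2^jg_j(x))\ne1$, then $c_12^{-j}\le|g(x)|/4$. Summing over these $j$ gives $|F-g_J|\le|g|/2$. Therefore $\sigma F\ge|g|/2-c_1h^\alpha$.

Let $\zeta$ be a smooth cutoff equal to $1$ on $\Omega$ and supported in $[-1,2]^d$. Define $f^\circ=\zeta F/(c_1h^\alpha)$. Then $\sigma f^\circ\ge1$ on $\Omega\cap\{|g|\ge4c_1h^\alpha\}$, which gives the bound on the measure.

The term $\zeta\chi(2^jg_j)u_j$ is supported on a set of measure $O(2^{-j})$, and its derivatives of order $n$ are $O(2^{j(n-\alpha)})$. Interpolating between integer orders bounds its $H^s$ norm by $O(2^{j(s-\alpha-1/2)})$. Summing over $j\le J$ gives the bound on the norm. $\square$

### 4.3 Convergence analysis

Choose
$$h^{-1}=\big\lceil(m/\log m)^{1/(\alpha+d-1)}\big\rceil,\qquad C=\frac{c_*h^{d-2s}}{\log m}, \tag{4.4}$$
where $c_*>0$ is a sufficiently small constant.

**Theorem 4.4.** *Let $\alpha>1$, let $K$ have order $s>d/2$ with $\alpha+\frac12<s<\alpha+1$, and let $C$ be given by (4.4). For large $m$ and every $P\in\mathcal P_\alpha$, the following holds with probability at least $1-m^{-2}$.*

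*Replace any $m_0\ge0$ pairs of $\mathcal D$ arbitrarily, and let $f$ be within $C\Delta$ of the optimal value of (1.2) for the resulting data. Then*
$$\mathcal E(f)\lesssim\Big(\frac{\log m}{m}\Big)^{\frac{\alpha}{\alpha+d-1}}+\frac{m_0+\Delta}{m}.$$
*For $s=\alpha+\frac12$, the same holds with the first term multiplied by $\log^2m$.*

*Proof.* Fix $\gamma$ with $\max\{s-2,0\}<\gamma<\alpha-1$. By (4.4),
$$h^{1-d}\log m\asymp mh^\alpha,\qquad h^{-d-\gamma}\log m=o(m).$$
On the uncorrupted data, define
$$G(f)=\frac{\mathcal R(f)}{C}-\#\{i:\xi_i=-1\}=\frac{\|w\|^2}{2C}+\sum_ie_i(f).$$
On the event of Lemma 4.2, Lemma 4.1 and (4.2) give, for every $f$,
$$G(f)\ge\frac{\|w\|^2}{2C}+\frac{1-2\nu}{2R}\,m|T|-c\log m\,\big(h^{1-d}+h^{2s-d}\|w\|^2+h^{-d-\gamma}|T|\big).$$
For small $c_*$, the first term absorbs the negative multiple of $\|w\|^2$. For large $m$, half of the second term absorbs the negative multiple of $|T|$. Since $\mathcal E(f)\le R|T|$ by (2.1) and (4.1), we obtain
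$$G(f)\ge c'm\,\mathcal E(f)-c''mh^\alpha\qquad\text{for all }f, \tag{4.5}$$
with constants $c',c''>0$.

By Lemma 4.3, $\|f^\circ\|^2/C\lesssim h^{1-d}\log m$. By (4.2) and the Chernoff bound, $\sum_ie_i(f^\circ)\lesssim mh^\alpha$ except with probability $m^{-3}$. Hence $G(f^\circ)\lesssim mh^\alpha$, with an extra factor $\log^2m$ when $s=\alpha+\frac12$.

Replacing $m_0$ pairs changes $\mathcal R/C$ by at most $m_0$ at every function. Therefore $G(f)\le G(f^\circ)+2m_0+\Delta$, and (4.5) gives the result. $\square$

**Remark 4.5.** (i) Taking $m_0=\Delta=0$ and comparing with Remark 2.3 shows that global minimizers are minimax optimal up to a logarithmic factor. An admissible order $s$ exists whenever $\alpha>\max\{1,d/2-1\}$.

(ii) Without Theorem 3.3, one can mark all cubes of a grid of side $h'$, which gives $M\lesssim h'^{-d}+h'^{2s-d}\|w\|^2$. Take $h'\asymp h^{1-1/(2s)}$, $C=c_*h'^{d-2s}/\log m$ and $mh^\alpha\asymp h'^{-d}\log m$. For any $s>\alpha+\frac12$, the same proof then gives the smaller exponent
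$$\frac{\alpha}{\alpha+d-d/(2s)}.$$
For $\alpha\le(d-1)/2$, this tends to the minimax exponent as $s\downarrow d/2$. Thus the values of $\alpha>1$ left out in (i) are covered with an arbitrarily small loss in the exponent.

## 5 Comparison with $\ell_1$-KSVM and $\ell_2$-KSVM

In this section we show that the choice of loss is responsible for the rate. The function $f^\circ$ has size $h^{-\alpha}$ away from the boundary. A convex loss would charge at least that much for each flipped label there. The following theorem shows that no choice of $C$ avoids the consequences. Its proof is given in Appendix B.

**Theorem 5.1.** *Let $K$ be a Matérn kernel of integer order $s>d/2$. Let $k\in\{1,2\}$, $\alpha>1$ and $\nu\ge1/4$, and let $R$ be sufficiently large. For every $\varepsilon>0$, all large $m$ and every $C>0$, any measurably chosen minimizer $f$ of (1.1) satisfies*
$$\sup_{P\in\mathcal P_\alpha}\mathbb E\,\mathcal E(f)\ge m^{-1/d-\varepsilon}.$$
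*This holds already for uniform inputs and infinitely smooth boundaries.*

Taking $\alpha=s-\frac12$ in Theorems 4.4 and 5.1 separates the models for every such kernel. The exponent of $\ell_0$-KSVM is $(2s-1)/(2s+2d-3)$. It exceeds $1/d$ and tends to $1$ as $s$ grows, while the exponents of the two convex models remain at most $1/d$.

## 6 Conclusion

We have shown that $\ell_0$-KSVM with a standard kernel learns smooth boundaries under bounded label noise at the minimax rate, up to logarithms. For Matérn kernels of integer order, it is polynomially faster in the worst case than $\ell_1$-KSVM and $\ell_2$-KSVM. This gives a precise form to the robustness that motivates [7].

The guarantee concerns points whose objective value is close to the global minimum. We do not prove that the ADMM of [7] finds such a point. The lower bound concerns a fixed kernel and a penalty chosen independently of the sample. Removing the logarithm, and allowing flip probabilities that approach $1/2$, are left open.

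## Appendix A: Proof of Lemma 3.2

We use three standard facts about semialgebraic sets of bounded complexity [20], [24]:

- They have boundedly many connected components.
- A coordinate projection of such a set has a semialgebraic section of bounded complexity, which is $C^1$ off a set of lower dimension.
- If such a set has dimension at most $q$ and lies in a fixed cube, its $q$-dimensional Hausdorff measure is bounded.

By scaling, assume $U=[0,1]^d$ and $A=1$, so that $r\le1$. The set $S$ in the lemma is compact and semialgebraic of bounded complexity. For a projection $\pi$ onto $q$ coordinates, we claim that
$$\operatorname{vol}_q(\pi S)\lesssim r^{(q+j-d)_+}. \tag{A.1}$$

Only the case $q+j>d$ needs proof. Let $\psi:\pi S\to S$ be a section, and put $\Psi=(\psi,F\circ\psi)$. Then $\Psi$ is injective and takes values in $[-1,1]^{2d}$. Since $\pi\circ\psi$ is the identity, all singular values of $\nabla\psi$ and $\nabla\Psi$ are at least $1$.

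At each point of $S$, the derivative of $F$ expands some $j$-dimensional subspace by at least $1/r$. This subspace meets the range of $\nabla\psi$ in dimension at least $q+j-d$. Hence the Jacobian of $\Psi$ is at least $r^{-(q+j-d)}$ almost everywhere. The area formula and the third fact give (A.1).

Now shift a grid of side $r$ uniformly at random. Call the affine hull of a face of a grid cube, of any dimension, a *flat*. The expected number of flats that are fibres of $\pi$ and meet $S$ is $\operatorname{vol}_q(\pi S)/r^q\lesssim r^{j-d}$. Thus, for some shift, only $O(r^{j-d})$ flats meet $S$. For each such flat, select one point from each component of its intersection with $S$.

If a grid cube meets $S$, take a face of least dimension that meets $S$. Its relative boundary misses $S$. It therefore contains a whole component of the intersection of $S$ with its flat, and hence a selected point. Each point belongs to at most $2^d$ grid cubes, so $O(r^{j-d})$ cubes cover $S$. $\square$

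## Appendix B: Proof of Theorem 5.1

We first prove a regularity estimate for minimizers by Caccioppoli iteration [25]. We then treat three ranges of $C$.

The Matérn inner product has the form
$$\langle u,v\rangle=\sum_{|\mathbf n|\le s}c_{\mathbf n}\int\partial^{\mathbf n}u\,\partial^{\mathbf n}v,\qquad c_{\mathbf n}>0.$$
Write $\ell(t)=(1-t)_+^k$ and $t_i=y_if(x_i)$, and let $V$ be the optimal value of (1.1). By optimality, there are $a_i\in-C\partial\ell(t_i)$ with
$$\langle w,\varphi\rangle=\sum_ia_iy_i\varphi(x_i)\qquad\text{for all }\varphi\in\mathcal F. \tag{B.1}$$
The multipliers are nonnegative. They satisfy $a_i=0$ if $t_i>1$, $a_i\le2C$ if $t_i\ge0$, and $a_i\ge C$ if $t_i\le1/2$.

By Markov's inequality for polynomials, there is an integer $M_0$ with the following property. If a cube is divided into $M_0^d$ equal subcubes, then each polynomial $p$ of degree less than $s$ satisfies $p\ge\frac12\sup|p|$ throughout some subcube, or $-p\ge\frac12\sup|p|$ throughout some subcube.

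When $Cm\ge m^{1/d}$, put
$$D=\min\{Cm,m^{2s/d}\},\qquad\rho=D^{-1/(2s)}\in[m^{-1/d},m^{-1/(2sd)}],$$
$$\delta_i=\tfrac12\min\Big\{m^{-1/d},\ \min_{j\ne i}|x_i-x_j|\Big\},\qquad u_i=\rho^{2s-d}\min\{C,\delta_i^{d-2s}\}.$$
Fix $q$ with $\max\{d,2s-d\}<q<2s$, and let $N=m^\eta$ with $\eta>0$ small. Exponents denoted by $c$ may change from line to line, but they do not depend on $\eta$. We consider two conditions.

**(S)** Every cube $A$ of side at least $N\rho/M_0$ contains at most $2m|A|$ samples. If $A\subseteq\Omega$, it contains at least $m|A|/(2N)$ samples of each label.

**(M$_z$)** For all $r\ge N$, $\ \sum_{\|x_i-z\|_\infty\le r\rho}u_i\le Nr^q$.

Suppose the inputs are uniform and each label has conditional probability at least $1/N$. The cubes in (S) have $m|A|/N\gtrsim N$. By (4.3), condition (S) then fails with probability smaller than any power of $1/m$.

**Lemma B.1.** *Let $Cm\ge m^{1/d}$ and $z\in[\frac14,\frac34]^d$, and assume (S) and (M$_z$). For small $\eta$, large $m$ and $|x-z|\le\rho$,*
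$$|f(x)|\le N^c,\qquad|f(x)-f(z)|\le N^c(|x-z|/\rho)^{1/2}.$$
*If $z=x_i$ and $\delta_i\ge\rho/N$, then also $a_i\le N^c\rho^{d-2s}$.*

*Proof.* Let $\varphi_i$ be a rescaled smooth bump supported in the ball $B_i=B(x_i,\delta_i)$, with $\varphi_i(x_i)=1$. These balls are disjoint. Evaluate (1.1) at the sum of $y_i\varphi_i$ over those $i$ with $\delta_i^{d-2s}\le C$. Together with (M$_z$), this gives
$$V\lesssim\rho^{d-2s}\sum_iu_i\le N\rho^{d-2s-q}.$$
Hence $W:=\rho^{2s}\|w\|_\infty$ satisfies $W^2\lesssim N\rho^{2s+d-q}$.

For the rest of this proof, measure lengths in units of $\rho$ and multiply the objective, including $C$, $V$ and the $a_i$, by $\rho^{2s-d}$. The coefficients of the inner product become $c_{\mathbf n}\rho^{2(s-|\mathbf n|)}$. We now have $u_i=\min\{C,\delta_i^{d-2s}\}$, and $C$ times the sample density $m\rho^d$ is at least $1$.

Let $\mu(A)$ be the contribution to $\langle w,w\rangle$ of derivatives of positive order on $A$. This measure satisfies (3.1). Define
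$$\Phi(A)=\mu(A)+C\sum_{x_i\in A}(-t_i)_+.$$
Write $\Phi(r)$ for its value on the cube $Q(r)$ centred at $z$.

Testing (B.1) with $\varphi_i$ gives
$$a_i\lesssim\delta_i^{d/2-s}\mu(B_i)^{1/2}+W\delta_i^d. \tag{B.2}$$
If $t_i>0$, combine this with $a_i\le2C$. For any $\epsilon>0$ we get
$$a_it_i\le a_i\le\epsilon\mu(B_i)+c_\epsilon(u_i+W\delta_i^d).$$
If $t_i\le0$, then $a_it_i\le-C(-t_i)_+$.

Next let $N\le r\le1/(12\rho)$. Test (B.1) with $\chi f$, where $0\le\chi\le1$ is a standard cutoff equal to $1$ on $Q(r)$ and supported in $Q(2r)$. The following norms are taken over $Q(2r)$. Since $\rho\le1/r$, the terms in which a derivative falls on $\chi$ are bounded by a constant times
$$\mu(Q(2r))^{1/2}\sum_{j<s}r^{j-s}\|\nabla^jf\|_{L^2}.$$
By interpolation, they are at most $\epsilon\mu(Q(2r))+c_\epsilon r^{-2s}\|f\|_{L^2}^2$. The term of order zero is $\lesssim W^2r^{2s+d}+r^{-2s}\|f\|_{L^2}^2$, and $W^2r^{2s+d}\lesssim Nr^q$. Also, $W\sum_{x_i\in Q(2r)}\delta_i^d\lesssim Nr^d$. Using (M$_z$) and renaming $\epsilon$, we obtain
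$$\Phi(r)\le\epsilon\Phi(3r)+c_\epsilon\Big(Nr^q+r^{-2s}\int_{Q(2r)}f^2\Big). \tag{B.3}$$

Consider a cube $A$ in the rescaled domain with side in $[N,2N]$. Apply the property of $M_0$ to $P_A$. By (S), the resulting subcube contains $\gtrsim N^{d-1}/C$ samples whose label is opposite to the sign of $P_A$. Each has $(-t_i)_+\ge\frac12\sup_A|P_A|-\sup_A|f-P_A|$. Therefore
$$\sup_A|f|\lesssim N^{1-d}\Phi(A)+N^{s-d/2}\Phi(A)^{1/2}. \tag{B.4}$$
Tiling $Q(2r)$ by such cubes gives $\int_{Q(2r)}f^2\lesssim\Phi(3r)^2+N^{2s}\Phi(3r)$.

Fix $\epsilon=3^{-q}/4$ and $c_1=\max\{2,2/(2s-q)\}$. We claim that, for a large constant $A_0$,
$$\Phi(r)\le A_0Nr^q\qquad\text{whenever }r=3^{-j}/(4\rho)\ge N^{c_1},\quad j=0,1,\dots$$
For $j=0$ this follows from $\Phi\le2V\lesssim N\rho^{-q}$. If it holds at $3r$, then (B.3) gives
$$\frac{\Phi(r)}{A_0Nr^q}\le\frac14+\frac{c_\epsilon}{A_0}+O\big(A_0Nr^{q-2s}+N^{2s}r^{-2s}\big).$$
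The right side is at most $1$ for large $A_0$ and large $m$, which proves the claim.

At the last scale we get $\Phi(N)\le N^c$. The lemma now follows from (B.4), the embedding $H^s\subset C^{1/2}$ on $Q(1)$, and (B.2). The embedding applies because $s-d/2\ge1/2$. $\square$

We return to the original units. All inputs below are uniform.

**Case 1: $Cm\le m^{1/d}$.** Take no flips and $g=x_d-u$, where $u=c_0m^{-1/d}$ and $c_0$ is small. With probability tending to one, at most $2um$ labels are negative. Comparison with $f\equiv1$ gives
$$\|w\|^2\le16c_0,\qquad\sum_i\ell(t_i)\le8um.$$
For small $c_0$, the first bound gives $\|w\|_\infty\le1/8$. If $f\le0$ anywhere, then $f\le1/4$ everywhere, which contradicts the second bound. Thus $f>0$ on $\Omega$ and $\mathcal E(f)=u$.

**Case 2: $Cm\ge N^{c_2}m^{2s/d}$.** Here $c_2$ is fixed larger than the exponent in Lemma B.1, and $\rho=m^{-1/d}$. Take $g=x_d-\frac12$ and flip probability $1/4$.

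Put $\tau=d(2s-d)/q<d$. We have
$$(\rho/\delta_i)^\tau\lesssim1+\sum_{j\ne i}(\rho/|x_i-x_j|)^\tau\,\mathbf 1\{|x_i-x_j|\le\rho\}.$$
Integrating, and using $m\rho^d=1$, gives for $r\ge1$
$$\mathbb E\sum_{\|x_i-x_1\|_\infty\le2r\rho}(\rho/\delta_i)^\tau\lesssim r^d.$$
Apply Markov's inequality at the $O(\log m)$ relevant dyadic values of $r$. With probability tending to one, each of these sums is at most $N^{d/q}r^d$. Since $\sum u_i\le\big(\sum(\rho/\delta_i)^\tau\big)^{q/d}$, condition (M$_{x_1}$) follows.

Call $i$ *good* if $x_i\in[\frac58,\frac34]^d$, $y_i=-1$, $\delta_i\ge\rho/N$, and both (S) and (M$_{x_i}$) hold. Each index is good with probability bounded below. For a good index, Lemma B.1 gives $a_i<C$, and hence $f(x_i)<-1/2$. It also shows that $f<0$ on a ball of radius $\rho N^{-c}$ inside $B_i$.

These balls are disjoint and misclassified. Thus $\mathbb E\,\mathcal E(f)\ge N^{-c}$, which exceeds $m^{-1/d}$ for small $\eta$.

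**Case 3: the remaining values of $C$.** Replace $\eta$ by $2c_2\eta$, so that now $m^{1/d}\le Cm\le N^{1/2}D$. Since $u_i\le\rho^{2s-d}C$, condition (S) implies (M$_z$) for every $z$.

We move the boundary across the sample and track the optimal value. Fix a nonzero smooth $\psi:\mathbb R^{d-1}\to[0,\frac14]$ supported in $[\frac14,\frac34]^{d-1}$. For $\theta\in[0,1]$, put
$$g_\theta=x_d-\tfrac12-\theta\psi(x'),\qquad S_\theta=\{\tfrac12\le x_d<\tfrac12+\theta\psi(x')\}.$$
Let $P_\theta$ have boundary function $g_\theta$, with flip probability $1/4$ on $S_\theta$ and $1/N$ elsewhere. Couple the samples so that the inputs are common, and a label changes only when its input enters $S_\theta$, and only from $+1$ to $-1$. Let $f_\theta$ and $V_\theta$ be the minimizer and the optimal value.

First we bound $V_0$ from above. Compare with a smooth step from $-1$ to $1$ of width $\rho$. Since $\rho\le1/N$, with probability tending to one,
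$$V_0\lesssim\rho^{1-2s}+Cm(\rho+1/N)\lesssim DN^{-1/2}.$$

Next we bound $V_1$ from below. Place $\asymp m$ disjoint cubes of side $m^{-1/d}$ in $S_1$. Each has probability bounded below of containing both labels in each of its $M_0^d$ subcubes. By the bounded differences inequality, $\gtrsim m$ of them do so, with probability tending to one.

In such a cube $A$ there are two possibilities. If some $t_i\le1/2$, the loss contributes at least $C/4$. Otherwise the property of $M_0$ gives $\sup_A|f-P_A|\ge1/2$, and by (3.1) the norm contributes $\gtrsim m^{2s/d-1}$. Hence $V_1\gtrsim D$, and so $V_1-V_0\gtrsim D$.

Let $\theta_l=l/n$, with $n\le m$ chosen below. With probability tending to one, (S) holds for all these samples. For $x_i\in S_1$, let $l(i)$ be the index with $x_i\in S_{\theta_{l(i)+1}}\setminus S_{\theta_{l(i)}}$, and put $v_i=f_{\theta_{l(i)}}(x_i)$. Lemma B.1 gives $|v_i|\le N^c$.

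Use $f_{\theta_l}$ as a competitor at $\theta_{l+1}$ and sum over $l$. This yields
$$D\lesssim V_1-V_0\le C\sum_{x_i\in S_1}\big(\ell(-v_i)-\ell(v_i)\big)_+\le CN^c\sum_{x_i\in S_1}(v_i)_+.$$
Since $D/C\ge mN^{-1/2}$, at least $mN^{-c}$ indices satisfy $v_i\ge N^{-c}$. By Lemma B.1, for each of them $f_{\theta_{l(i)}}>0$ on $B(x_i,r_*)$, where $r_*=\rho N^{-c}$ does not depend on $n$.

Choose $n=\lceil1/r_*\rceil$. Each such $x_i$ lies at most $r_*/4$ above the boundary for $\theta_{l(i)}$. A fixed fraction of its ball is therefore misclassified by $f_{\theta_{l(i)}}$. By (S), no point lies in more than $2m(N\rho)^d$ of these balls. Consequently, with probability tending to one,
$$\sum_{l<n}\mathcal E_{P_{\theta_l}}(f_{\theta_l})\gtrsim\frac{mN^{-c}r_*^d}{m(N\rho)^d}\ge N^{-c}.$$
Taking expectations, some $l$ satisfies
$$\mathbb E\,\mathcal E_{P_{\theta_l}}(f_{\theta_l})\ge\rho N^{-c}\ge m^{-1/d-c\eta}.$$
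Choosing $\eta$ small completes the proof. $\square$
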